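# Only exact symmetry freezes unstable random neural networks with saturating threshold-linear units or moderate gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** In simulations of random rate networks, correlations between reciprocal weights slow down the activity, and for fully symmetric weights the slowing never ends. Whether partial symmetry can have the same effect has been an open question. We answer it for noiseless networks of infinite size, with gain $g$ and reciprocal correlation $0\le\eta\le1$, beyond the instability of the fixed point. We treat saturating threshold-linear units at every such gain, and sigmoids such as $\tanh$ when $\eta g<1$. For every $\eta<1$ the speed of the network stays bounded away from zero as it gets older, and its long-time average lies between $c(1-\eta)^{16}$ and $2g^2(1-\eta)$. For $\eta=1$ the speed tends to zero, but no faster than a power of the age. The response then keeps a finite weight at arbitrarily long lags, and the state becomes marginally stable. For threshold-linear units this means that the fraction of neurons in the linear range converges to $1/(4g^2)$. The proofs assume neither stationarity nor an aging ansatz. We do not prove that the autocorrelation decays to zero when $\eta<1$.

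## Introduction

Cortical activity fluctuates much more slowly than single neurons do, and one would like to know which features of the connectivity are responsible. The reference model is a network of rate units with independent Gaussian weights, which becomes chaotic above a critical gain [1]. Measured weights are not independent: the two synapses joining a pair of pyramidal cells are positively correlated [2]. Martí, Brunel and Ostojic [3] added this correlation, $\eta$, to the model. They solved the linear regime and simulated the chaotic one, where fluctuations slow down sharply as $\eta$ grows. At $\eta=1$ they observed aging, in that the older the network is, the more slowly it moves. They asked whether this also happens for some $\eta<1$.

The question has remained open [4], and physical arguments point both ways. Weak asymmetry has long been expected to destroy glassy dynamics [5, 6], and recent numerical work agrees [7]. On the other hand, a glassy phase has been reported in balanced networks with partial symmetry [8]. The obstacle to a proof is that for $\eta>0$ the mean-field equations contain a memory kernel that reaches back to the initial time.

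Here we show that an infinite noiseless network beyond its instability slows down without bound if and only if $\eta=1$. The result holds for saturating threshold-linear units at any such gain, and for sigmoids when $\eta g<1$. The second case contains the whole range $0\le\eta\le1$ at the spectral abscissa simulated in [3]. We also bound the slowing down from both sides by power laws, and show that it drives the network to marginal stability.

## I. Description of the model

The activations of the $N$ neurons obey

$$\dot x_i=-x_i+g\sum_{j=1}^N J_{ij}\,\phi(x_j).\tag{1}$$

We take $J=G\cos\theta+G^{T}\sin\theta$, where $G$ has independent $\mathcal N(0,1/N)$ entries and $\sin2\theta=\eta\in[0,1]$. Off-diagonal weights then have variance $1/N$, and $J_{ij}$ and $J_{ji}$ have correlation $\eta$. The $x_i(0)$ are independent centered Gaussian variables of fixed positive variance, independent of $J$.

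The transfer function satisfies $|\phi|\le1$ and is a primitive of a function $\phi':\mathbb R\to[0,1]$ of bounded variation. It is of one of two types:

- *odd*, with $\phi'$ continuous at $0$ and $\phi'(0)=1$;
- *nonnegative*, with $\phi(0)>0$.

We call $\phi$ *threshold-linear* if $\phi'$ takes only the values $0$ and $1$. Examples are $x$ clipped to $[-1,1]$, and $x+I$ clipped to $[0,1]$ for a constant input $I>0$.

Fixed points are usually described by the cavity equations [9]. Their unknowns are a variance $q>0$ and a self-coupling $\kappa\in[0,1)$. With $Z$ a standard Gaussian variable, they read

$$x-\kappa\phi(x)=g\sqrt q\,Z,\qquad q=\mathbb E\,\phi(x)^2,\qquad \kappa=\eta g\,\mathbb E\,m,\qquad m=\frac{g\phi'(x)}{1-\kappa\phi'(x)}.\tag{2}$$

A solution is *stable* if $\mathbb E\,m^2\le1$. We make two assumptions.

**(H1) Instability.** If $\phi$ is odd, $g(1+\eta)>1$. If $\phi$ is nonnegative, Eqs. (2) have no stable solution.

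**(H2)** Either $\phi$ is threshold-linear, or $\eta g<1$.

For example, both hold for $\tanh$ along the line $g=1.4/(1+\eta)$ of Figs. 5a–c in [3].

We fix a compact set $\mathcal P$ of pairs $(g,\eta)$, with $g>0$, that satisfy (H1) and (H2). The letters $c$ and $K$ denote positive constants that may change from line to line. They depend only on $\phi$, $\mathcal P$ and the initial variance, so they do not degenerate as $\eta\to1$ within $\mathcal P$. We write $\|Y\|=(\mathbb E\,Y^2)^{1/2}$.

**Lemma 1.** *Given $q_0>0$ and $\kappa_2<1$, there is $\varepsilon_0>0$ with the following property. Let $0\le\kappa\le\kappa_2$, let $x$ be a random variable, and let $\psi$ be centered Gaussian with $\mathbb E\psi^2=\mathbb E\phi(x)^2\ge q_0$. With $m$ as in (2), the inequalities*

$$\|x-\kappa\phi(x)-g\psi\|\le\varepsilon_0,\qquad |\kappa-\eta g\,\mathbb E m|\le\varepsilon_0,\qquad \mathbb E m^2\le1+\varepsilon_0$$

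*cannot all hold.*

*Proof.* Otherwise let $\varepsilon_0\to0$ along a sequence on which $g,\eta,\kappa$ and $\mathbb E\psi^2$ converge. Then $x$ converges in law to the solution of the first equation in (2), which has no atoms. Since $\phi'$ has only countably many discontinuities, the moments of $m$ converge, and the limit is a stable solution of (2).

For nonnegative $\phi$ this contradicts (H1). For odd $\phi$, the rate $\phi(x)$ is an odd, bounded, nonzero function of $Z$ with derivative $\sqrt q\,m$. It is not linear, so the Gaussian Poincaré inequality is strict: $q<q\,\mathbb E m^2$. This contradicts stability. ∎

## II. Dynamical regimes of the network

We always take $N\to\infty$ before the limit of long times. The network then reduces to one neuron, with rate $r(t)=\phi(x(t))$ and slope $D(t)=\phi'(x(t))$, that obeys

$$\dot x(t)=-x(t)+g\,\psi(t)+\eta g\,(\Gamma r)(t),\qquad (\Gamma r)(t)=\int_0^t\Gamma(t,s)\,r(s)\,ds.\tag{3}$$

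Here $\psi$ is a continuous centered Gaussian process, independent of $x(0)$, with

$$\mathbb E\,\psi(t)\psi(s)=\mathbb E\,r(t)r(s)=C(t,s).\tag{4}$$

The memory kernel is the mean of the response $B(t,s)=\delta r(t)/\delta\psi(s)$:

$$\Gamma=\mathbb E B,\qquad B(t,s)=gD(t)R(t,s),\qquad \partial_tR(t,s)=-R(t,s)+\eta\int_s^t\Gamma(t,u)B(u,s)\,du,\tag{5}$$

with $R(s,s)=1$. These are the equations derived formally in [3]. Appendix A proves the following.

**Proposition 2.** *Equations (3)–(5) have a solution with $C\ge0$ and $0\le R(t,s)\le e^{2g(t-s)}$ that describes the network in this sense: almost surely, the empirical law of $(x_i,\dot x_i)$ at finitely many times converges to the law of $(x,\dot x)$ in quadratic Wasserstein distance.*

Our observable is the speed

$$v(t)=\|\dot x(t)\|=\lim_{N\to\infty}\Big(\frac1N\sum_i\dot x_i(t)^2\Big)^{1/2}.$$

It controls the short-lag behavior of the autocorrelation $\Delta(t,s)=\mathbb E\,x(t)x(s)$. By Eq. (9) below, for $0\le\tau\le1/(3+6g)$,

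$$\tfrac14\tau^2v(t)^2\le\Delta(t,t)+\Delta(t+\tau,t+\tau)-2\Delta(t,t+\tau)\le4\tau^2v(t)^2 .$$

The activity thus becomes constant over every fixed lag, as the age grows, exactly when $v(t)\to0$. We then say that the network *freezes*.

**Theorem 1.** *Assume (H1) and (H2). For every $t\ge1$ and every $T\ge K\min\{t,(1-\eta)^{-1}\}^4$,*

$$T^{-4}\le\frac1T\int_t^{t+T}v(s)\,ds\le2g^2(1-\eta)+KT^{-1/2}.$$

*If $\eta<1$, then $\inf_{t\ge1}v(t)>0$, and the mean speed over any interval in $[1,\infty)$ of length at least $K(1-\eta)^{-4}$ is at least $c(1-\eta)^{16}$.*

**Theorem 2.** *Assume (H1), (H2) and $\eta=1$.*

*(a) The speed tends to zero, while $\liminf_{t\to\infty}C(t,t)>0$. For all $t\ge1$, $\ \sup_{s\ge t}v(s)\ge c\,t^{-16}$.*

*(b) For every $\ell>0$, $\ \liminf_{t\to\infty}\int_0^{t-\ell}\Gamma(t,s)\,ds\ge c$, with $c$ independent of $\ell$.*

*(c) There are numbers $\kappa(t)\ge0$, bounded above by a constant less than $1$, such that as $t\to\infty$*

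$$\kappa(t)-g^2\,\mathbb E\frac{D(t)}{1-\kappa(t)D(t)}\to0,\qquad g^2\,\mathbb E\Big(\frac{D(t)}{1-\kappa(t)D(t)}\Big)^2\to1 .$$

Part (c) is what we mean by marginal stability. In random-matrix calculations, these two relations place the spectral edge of the Jacobian at zero [10]. For threshold-linear units they determine the fraction $p(t)=\mathbb E D(t)$ of neurons in the linear range.

**Theorem 3.** *Let $\phi$ be threshold-linear and assume (H1). If $\eta=1$, then $p(t)\to1/(4g^2)$. If $\eta<1$,*

$$\limsup_{T\to\infty}\frac1T\int_0^T\Big|p(t)-\frac1{4g^2}\Big|\,dt\le K(1-\eta)^{1/17}.$$

The proofs rest on two inequalities for a network that is nearly at rest. Let $\mu$ be the mean square susceptibility of its neurons. Up to small errors, we show that $\mu\le1$, because small differences cannot be amplified in a state that does not move. We then show that $\eta\mu\ge1$, because otherwise the distant past drops out of (3) and Lemma 1 is violated. Together these force $\eta\approx1$ and $\mu\approx1$.

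## III. Properties of the mean-field process

### A. Monotonicity and projection

Equations (5) make sense with any $[0,1]$-valued process in place of $D$. Picard iteration shows that the solution at $(t,s)$ depends only on the process on $[s,t]$, and increases with it. By Gronwall's lemma, on bounded lags the solution is Lipschitz in the process for the norm $\sup_u\mathbb E|\cdot|$. For $D\equiv1$ one has $R\le e^{2g(t-s)}$ (Appendix A).

Since $\Gamma\ge0$, the solution $x(t)$ of (3) is a nondecreasing functional of $x(0)$ and $\psi$. Comparison with $D\equiv1$ shows that two inputs $\psi,\psi'$ with the same initial condition give rates with

$$|r(t)-r'(t)|\le g\int_0^te^{2g(t-s)}|\psi(s)-\psi'(s)|\,ds.\tag{6}$$

The slope of $x(t)$ in $x(0)$ is at least $e^{-t}$, so $x(t)$ has no atoms. The discontinuities of $\phi'$ are therefore almost surely avoided at almost all times, and $B$ is the derivative of $r$ with respect to $\psi$.

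Let $Z$ be centered, jointly Gaussian with $\psi$, and independent of $x(0)$. Gaussian integration by parts gives

$$\mathbb E[r(t)Z]=\int_0^t\mathbb E[B(t,s)]\;\mathbb E[\psi(s)Z]\,ds.\tag{7}$$

The same holds conditionally on $x(0)$ and on further jointly Gaussian variables independent of $Z$. In particular, $(\Gamma\psi)(t)$ is the orthogonal projection of $r(t)$ on the linear span of $\psi$. By (4), every finite signed measure $\nu$ on a bounded time interval then satisfies

$$\Big\|\int\Gamma r\,d\nu\Big\|=\Big\|\int\Gamma\psi\,d\nu\Big\|\le\Big\|\int r\,d\nu\Big\|.\tag{8}$$

Hence $\|x(t)\|\le K$ and $v(t)\le K$. Taking for $\nu$ a difference of point masses shows that the increments of $\dot x+x$ are at most $2g$ times those of $r$ in norm. It follows that, for $s\le t$,

$$\|\dot x(t)-\dot x(s)\|\le(1+2g)\int_s^tv,\qquad v(t)\le e^{-(t-s)}v(s)+2g\int_s^te^{-(t-u)}\|\dot r(u)\|\,du.\tag{9}$$

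### B. An upper bound on the speed

This step needs neither (H1) nor (H2). Let $V(x)=x\phi(x)-\int_0^x\phi$, so that $x\dot r=dV(x)/dt$. The curves $r$ and $\psi$ are Lipschitz in $L^2$. By (7) and (4), $\mathbb E[r\dot\psi]=\mathbb E[\dot r\,\Gamma r]$ at almost every time. Multiplying (3) by $\dot r$ therefore gives

$$\mathbb E[\dot r\dot x]=\frac d{dt}\,\mathbb E\big[g\,r\psi-V(x)\big]-g(1-\eta)\,\mathbb E[\dot r\,\Gamma r].$$

The left side is at least $\|\dot r\|^2$, the differentiated quantity is bounded, and $\|\Gamma r\|\le1$. So

$$\int_t^{t+T}\|\dot r\|^2\le K+g(1-\eta)\int_t^{t+T}\|\dot r\|.\tag{10}$$

By Cauchy–Schwarz, the root mean square of $\|\dot r\|$ on $[t,t+T]$ is at most $g(1-\eta)+KT^{-1/2}$. With (9) this proves the upper bound in Theorem 1. For $\eta=1$, Eq. (10) gives $\int_0^\infty\|\dot r\|^2<\infty$, and then (9) gives $v(t)\to0$.

### C. Persistence of the activity

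The next lemma is proved in Appendix B.

**Lemma 3.** *Let $t\ge1$. Then $A(t)=\big\|\int_0^te^{-(t-s)}r(s)\,ds\big\|\ge c$. Moreover, if $\rho\ge0$ is a random variable with $\|\rho\|\le s$, the oscillation of $\phi'$ on $[x(t)-\rho,\,x(t)+\rho]$ has mean at most $Ks^{2/3}$ and norm at most $Ks^{1/3}$.*

### D. Splitting the input

Fix $t$. For continuous kernels on $[0,t]^2$, write $\preceq$ for the positive semidefinite order. Given $0\preceq\Sigma\preceq C$, realize the input as $\psi=\psi^c+\psi^f$, with independent Gaussian parts of covariances $C-\Sigma$ and $\Sigma$. We call them the common and the fresh part. Let $\mathbb E_c$ denote expectation conditional on $(x(0),\psi^c)$, and define

$$\mathcal V\Sigma\,(u,u')=\mathbb E\big[(r(u)-\mathbb E_cr(u))\,(r(u')-\mathbb E_cr(u'))\big].$$

This is the covariance of the fluctuations in the rate caused by the fresh part. We call $\Sigma$ *admissible* if $0\preceq\Sigma\preceq C$, all its entries are nonnegative, and $\mathcal V\Sigma\preceq\Sigma$.

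**Lemma 4.** *If $\Sigma$ is admissible, so is $\mathcal V\Sigma$, and*

$$(\mathcal V^n\Sigma)(u,u)^{1/2}\le e^{2gu}(gu)^n/n!\,.\tag{11}$$

*The piecewise linear path through $C,\mathcal VC,\mathcal V^2C,\dots$ consists of admissible kernels. Along it, $\Sigma(t,t)$ decreases continuously from $C(t,t)$ towards $0$.*

*Proof.* Clearly $0\preceq\mathcal V\Sigma\preceq C$, so $C$ is admissible. The map $\mathcal V$ preserves the order $\preceq$, because moving an independent piece of the input from the fresh part to the common part can only lower a mean conditional variance.

Pitt's theorem [11] states that bounded nondecreasing functions of a Gaussian vector with nonnegative covariances are nonnegatively correlated. Applied to piecewise linear approximations of $\psi^f$, it shows that $\mathcal V\Sigma$ has nonnegative entries. Thus $\mathcal V\Sigma$ is admissible.

Applying (6) to two independent copies of the fresh part gives

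$$\mathcal V\Sigma(u,u)^{1/2}\le g\int_0^ue^{2g(u-s)}\,\Sigma(s,s)^{1/2}ds,$$

and (11) follows by induction. Finally, if $\Sigma$ is a convex combination of $\mathcal V^nC$ and $\mathcal V^{n+1}C$, then $\mathcal V\Sigma\preceq\mathcal V^{n+1}C\preceq\Sigma$. ∎

For admissible $\Sigma$, put $y=\Sigma(t,t)$ and $b(s)=\mathbb E_cB(t,s)\ge0$. The conditional form of (7), Bessel's inequality and Jensen's inequality give

$$y\ge\mathcal V\Sigma(t,t)\ge\mathbb E\iint b(s)\Sigma(s,s')b(s')\,ds\,ds'\ge\|(\Gamma\psi^f)(t)\|^2.\tag{12}$$

Since $\mathcal V\Sigma\preceq\Sigma$, we also have $\|(\Gamma r)(t)-\mathbb E_c(\Gamma r)(t)\|\le\|(\Gamma\psi^f)(t)\|$. Equation (3) then yields

$$\|x(t)-\mathbb E_cx(t)\|\le2g\sqrt y+v(t).\tag{13}$$

## IV. Dynamics close to rest

Let $L$ be larger than a sufficiently large constant, and set

$$\varepsilon=L^{-1/2},\qquad\delta=\varepsilon^6=L^{-3}.$$

A window $I=[t-L,t]\subset[1,\infty)$ is *slow* if $\int_Iv\le\delta$. Throughout this section $I$ is slow, and $x,r,D,\psi,\psi^f$ without arguments are evaluated at time $t$. Nothing is assumed about the activity before the window.

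By (9), $v(t)\le K\delta$. By Lemma 3, $\|r\|\ge A(t)-\delta-e^{-L}\ge c$, which provides the constant $q_0$ in Lemma 1.

If $\phi$ is threshold-linear we set $\kappa_1=3/4$. Otherwise we fix $\kappa_1$ with $\max_{\mathcal P}\eta g<\kappa_1<1$. Let $\kappa_2=(1+\kappa_1)/2$. For $a\ge0$ with $\eta ga\le\kappa_2$, define

$$m(a)=\frac{gD}{1-\eta gaD},\qquad\text{so that}\qquad m'(a)=\eta\,m(a)^2 .$$

### A. Stability of slow states

We first need the response of a neuron whose slope does not change. For a random variable $d\in[0,1]$, let $B^d(\tau)$ be the solution of (5) with $D(u)\equiv d$, as a function of the lag. Appendix C proves the following.

**Lemma 5.** *There are $\lambda\in[0,K]$ and $\kappa\in[0,\kappa_1]$ such that $m_*=gd/[(1+\lambda)(1-\kappa d)]$ has these properties:*

1. *$(1+\lambda)\kappa=\eta g\,\mathbb E m_*$.*
2. *If $\lambda>0$ and $\kappa<\kappa_1$, then $\eta\,\mathbb E m_*^2=1$.*
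3. *$0\le m_*-\int_0^\ell e^{-\lambda\tau}B^d(\tau)\,d\tau\le K\ell^{-1/2}$ for all $\ell\ge1$.*
4. *If $d$ takes only the values $0$ and $1$, then $\kappa\le1/2$.*

We apply the lemma to the infimum $d$ of $\phi'$ over the values taken by the activation during $I$. The largest displacement during $I$ has norm at most $\delta$. Lemma 3 therefore gives $\mathbb E|D(u)-d|\le K\delta^{2/3}$ for $u\in I$. Put

$$\chi=\mathbb E m_*,\qquad\mu=\mathbb E\,m(\chi)^2.$$

**Lemma 6.** *We have $\lambda\le K\varepsilon$, $\ \eta g\chi\le\kappa_1+K\varepsilon$, and*

$$|\chi-\mathbb E\,m(\chi)|\le K\varepsilon,\qquad\mu\le1+K\varepsilon.\tag{14}$$

*Every admissible $\Sigma$ with $y=\Sigma(t,t)\in[\delta/2,\delta]$ satisfies*

$$\mathcal V\Sigma(t,t)\ge(\mu-K\varepsilon)\,y.\tag{15}$$

*Proof.* Such a $\Sigma$ exists by Lemma 4. Since $\Sigma\preceq C$, we have $\|\psi^f(s)-\psi^f\|\le\delta$ on $I$. Hence $\Sigma\ge y(1-K\sqrt\delta)$ on $I\times I$.

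By monotonicity in the slope, property 3, and the bound $B^d(\tau)\ge gde^{-\tau}$,

$$\int_IB(t,s)\,ds\ge\int_0^LB^d\ge m_*-K\varepsilon+\int_0^1(1-e^{-\lambda\tau})B^d\,d\tau\ge(1+c\lambda)\,m_*-K\varepsilon .$$

The variable $m_*$ is a Lipschitz function of $d$. By (13) and Lemma 3, $\|d-\phi'(\mathbb E_cx)\|\le K\varepsilon$, so $\|m_*-\mathbb E_cm_*\|\le K\varepsilon$.

The integrand in (12) is nonnegative, so we may restrict the integral to $I\times I$. This gives

$$y\ge\mathcal V\Sigma(t,t)\ge\big[(1+c\lambda)\,\mathbb E m_*^2-K\varepsilon\big]\,y.\tag{16}$$

In particular $\mathbb E m_*^2\le1+K\varepsilon$.

We now use (H2) to show that $\kappa<\kappa_1$. For threshold-linear $\phi$ this is property 4. Otherwise property 1 gives $\kappa\le\eta g(1+K\varepsilon)<\kappa_1$.

By property 2, either $\lambda=0$ or $\mathbb E m_*^2\ge1$. In both cases (16) gives $\lambda\le K\varepsilon$. Then $|\eta g\chi-\kappa|\le K\varepsilon$ and $\mathbb E|m(\chi)-m_*|\le K\varepsilon$. Together with (16), these bounds give (14) and (15). ∎

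### B. Loss of memory

**Proposition 7.** *In a slow window, $\eta\mu\ge1-KL^{-1/4}$.*

*Proof.* Suppose that $\gamma=1-\eta\mu\ge K_1\sqrt\varepsilon$, where $K_1$ is a large constant. We show that the whole memory term $(\Gamma r)(t)$ is then close to a multiple of the present rate.

Let $\Sigma$ be admissible with $y\ge\delta$. For $a\ge0$ with $\eta ga\le\kappa_2$, define

$$\omega_a=(\Gamma\psi^f)(t)-a\psi^f,\qquad w_a=\|\omega_a\|,\qquad u_a=(\Gamma r)(t)-ar .$$

Admissibility gives $\|u_a-\mathbb E_cu_a\|\le w_a$. Let $a_\Sigma\ge0$ be the coefficient for which $\omega_a$ is orthogonal to $\psi^f$, and let $w_\Sigma$ be the corresponding norm. Both vary continuously along the path of Lemma 4.

*Step 1: a comparison neuron.* Equation (3) reads

$$x-\eta ga\,\phi(x)=g\psi+\eta g\,u_a-\dot x.$$

Define $\tilde x$ and $\tilde r=\phi(\tilde x)$ by

$$\tilde x-\eta ga\,\phi(\tilde x)=g\psi+\eta g\,\mathbb E_cu_a .$$

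This neuron depends on the fresh input only through its value at time $t$. With $s=w_a+\delta$, we have $\|x-\tilde x\|\le Ks$.

Let $\tilde m$ and $\bar m$ be given by the formula for $m(a)$, with $D$ replaced respectively by $\phi'(\tilde x)$ and by the secant slope of $\phi$ between $x$ and $\tilde x$. By Lemma 3, both differ from $m(a)$ by at most $Ks^{2/3}$ in mean and $Ks^{1/3}$ in norm. Subtracting the two equations gives

$$r-\tilde r=\bar m\,\big[\eta(u_a-\mathbb E_cu_a)-\dot x/g\big].$$

Let $Z$ be a unit-variance element of the linear span of the fresh process. Integration by parts gives $\mathbb E[rZ]=\mathbb E[(\Gamma\psi^f)(t)Z]$ and $\mathbb E[\tilde rZ]=\mathbb E\tilde m\cdot\mathbb E[\psi^fZ]$. Therefore

$$\Big|\mathbb E[\omega_aZ]+(a-\mathbb E\tilde m)\,\mathbb E[\psi^fZ]\Big|\le\|\bar mZ\|\,(\eta w_a+K\delta).\tag{17}$$

*Step 2: a small fresh part.* Take $y=\delta$ and $a=\chi$. By (12), $s\le K\sqrt\delta$, so (14) gives $|\chi-\mathbb E\tilde m|\le K\varepsilon$.

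By (13) and Lemma 3, $\bar m$ is within $K\varepsilon$ in norm of a bounded function of $\mathbb E_cx$. That function is independent of $Z$. Hence $\|\bar mZ\|^2\le\mu+K\varepsilon$, and $\eta\|\bar mZ\|\le1-\gamma/4$.

If $w_\chi\neq0$, choosing $Z=\omega_\chi/w_\chi$ in (17) gives $w_\chi\le K\varepsilon\sqrt\delta/\gamma$. Since $w_\chi^2=w_\Sigma^2+(a_\Sigma-\chi)^2\delta$, we obtain

$$|a_\Sigma-\chi|\le K\varepsilon/\gamma,\qquad w_\Sigma\le K\varepsilon^4/\gamma.\tag{18}$$

*Step 3: a gap.* Now let $y\ge\delta$ be arbitrary. We claim that, for a small constant $c_1$, the bounds

$$|a_\Sigma-\chi|\le c_1\gamma,\qquad w_\Sigma\le c_1\gamma^3\tag{19}$$

imply (18).

Take $a=a_\Sigma$ and, if $w_\Sigma\ne0$, $Z=\omega_a/w_\Sigma$. This $Z$ is independent of the common variables and of $\psi^f(t)$. It is therefore independent of $\tilde m$, however large $y$ is. Using (19),

$$\eta\|\bar mZ\|^2\le\eta\,\mathbb E\,m(a)^2+Ks^{1/3}\le1-\gamma+Kc_1^{1/3}\gamma\le1-\gamma/2 .$$

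Equation (17) becomes $w_\Sigma\le(1-\gamma/4)w_\Sigma+K\delta$, so $s\le K\delta/\gamma$. This gives the second bound in (18).

Next take $Z=\psi^f/\sqrt y$ in (17). We get $|a-\mathbb E\tilde m|\le Ks/\sqrt\delta$, and hence

$$|a-\mathbb E\,m(a)|\le K\sqrt\delta/\gamma+K(\delta/\gamma)^{2/3}\le K\varepsilon.\tag{20}$$

Between $\chi$ and $a_\Sigma$, the function $a\mapsto a-\mathbb E\,m(a)$ has derivative $1-\eta\,\mathbb E\,m(a)^2\ge\gamma/2$. Comparing (14) with (20) gives the first bound in (18). This proves the claim.

*Step 4: continuity.* For $K_1$ large, the right sides in (18) are less than half of those in (19). Follow the path of Lemma 4 backwards, from a kernel with $y=\delta$ to $\Sigma=C$. The bounds (18) hold at the start by Step 2. By Step 3 and continuity they hold all along the path.

At $\Sigma=C$ the whole input is fresh, and (4) gives $\|u_a\|=w_\Sigma$ for $a=a_\Sigma$. Thus

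$$\|x-\eta ga\,\phi(x)-g\psi\|\le K\varepsilon .$$

Equation (20) also holds, and $\mathbb E\,m(a)^2\le\mu+K\varepsilon/\gamma\le1+K\sqrt\varepsilon$. For large $L$ this contradicts Lemma 1 with $\kappa=\eta ga$. ∎

Combining Proposition 7 with (14), every slow window satisfies

$$1-\eta\le KL^{-1/4},\qquad|\mu-1|\le KL^{-1/4}.\tag{21}$$

### C. Duration of slow periods

*Proof of Theorem 1.* The upper bound was proved in Sec. III B. By (21), a slow window has $L\le K(1-\eta)^{-4}$. We show that it also has $L\le Kt_0^4$, where $t_0=t-L$ is the age at which it begins.

Take an admissible $\Sigma$ with $\Sigma(t,t)=\delta$. By (15) and (21), each application of $\mathcal V$ multiplies the entry at $(t,t)$ by at least $1-KL^{-1/4}$, as long as that entry is at least $\delta/2$. So $\mathcal V^n\Sigma(t,t)\ge\delta/2$ for $n=\lfloor cL^{1/4}\rfloor$.

On the other hand, $\mathcal V^n\Sigma\preceq C$ and (11) give

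$$\mathcal V^n\Sigma(t,t)^{1/2}\le\mathcal V^n\Sigma(t_0,t_0)^{1/2}+\|r(t)-r(t_0)\|\le e^{-n}+\delta\qquad\text{if }n\ge e^3g\,t_0 .$$

For large $L$ the two bounds are incompatible. Hence $n<e^3gt_0$, that is, $L\le Kt_0^4$.

The window $[t,t+T]$ in the theorem is therefore not slow, which is the lower bound.

Let $\eta<1$. Cutting a long interval into pieces of length comparable to $K(1-\eta)^{-4}$ gives the bound $c(1-\eta)^{16}$. By (9), $v(s)\le e^{(1+2g)(s-t)}v(t)$ for $s\ge t$. The lower bound on a window of fixed length starting at $t$ thus bounds $v(t)$ from below, uniformly in $t\ge1$. ∎

### D. The symmetric limit

*Proof of Theorem 2.* We showed in Sec. III B that $v(t)\to0$. For each $L$, all sufficiently late windows are therefore slow, and in particular $C(t,t)\ge c$ at late times. Theorem 1 with $T=Kt^4$ completes (a). Part (c) follows from (14) and (21), with $\kappa(t)=g\chi$ and $L$ growing slowly enough with $t$.

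For (b), let $M_\ell=\int_0^{t-\ell}\Gamma(t,s)\,ds$, and consider a slow window with $L\ge\ell\ge1$. Write $K_\ell$ for constants that may also depend on $\ell$. The Lipschitz dependence of (5) on the slope, property 3, and $\lambda\le K\varepsilon$ give

$$\Big|\int_{t-\ell}^t\Gamma(t,s)\,ds-\chi\Big|\le K\ell^{-1/2}+K_\ell\,\varepsilon .$$

It follows from (3) that

$$\|x-g\chi\,\phi(x)-g\psi\|\le gM_\ell+K\ell^{-1/2}+K_\ell\,\varepsilon .$$

By (14) and Lemma 1, the left side exceeds $\varepsilon_0$. Letting $t\to\infty$ and then $L\to\infty$ proves (b) for large $\ell$. Since $M_\ell$ decreases with $\ell$, it holds for all $\ell$. ∎

*Proof of Theorem 3.* In a slow window put $k=\eta g\chi$. Then $\mathbb E\,m(\chi)=gp/(1-k)$ and $\mu=g^2p/(1-k)^2$, so (14) reads

$$k=\eta\mu(1-k)+O(\varepsilon).$$

By (21), $k=\tfrac12+O(L^{-1/4})$, and hence $p(t)=1/(4g^2)+O(L^{-1/4})$.

For $\eta=1$ all late windows are slow and $L$ is arbitrary, which proves convergence. For $\eta<1$, Markov's inequality and Theorem 1 show that the times $t$ for which $[t-L,t]$ is not slow have upper density at most $KL^4(1-\eta)$. We choose $L=(1-\eta)^{-4/17}$. If this $L$ is not large, the claim holds after increasing $K$. ∎

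## V. Discussion

Under (H1) and (H2), partial symmetry can make an infinite network as slow as desired, but at fixed $\eta<1$ the slowing stops. No slow window lasts longer than $K(1-\eta)^{-4}$, whatever the age of the network. At $\eta=1$ the age takes over the role of $(1-\eta)^{-1}$.

The idea that asymmetry destroys glassy dynamics goes back to Hertz, Grinstein and Solla [5] and to Crisanti and Sompolinsky [6], and was developed for spherical models in [12]. Those analyses exploit the fact that the memory term carries a factor $\eta$ while the input covariance does not. The two inequalities behind (21) make this mismatch rigorous without assuming a steady state. Simulations of rate networks show chaos for $\eta<1$ and marginal stability at $\eta=1$ [13]. Fournier and Urbani [7] find numerically that $v\sim(1-\eta)^{5/4}$. This exponent lies between our exponents $1$ and $16$, which we do not expect to be sharp. The glassy phase reported in [8] concerns balanced networks, whose strong mean couplings are absent from (1).

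Theorem 2(b) is the long-term memory familiar from the theory of aging in spin glasses [14]. The value $1/(4g^2)$ is the analog of the saturated stability bound predicted for symmetric ecosystems [15]. Theorem 3 shows that nearly symmetric threshold-linear networks approach this value without any tuning of the gain. It gives a parameter-free prediction that can be tested in simulations.

Earlier rigorous work on long times includes linear networks with correlated weights [16] and nonreciprocally coupled spherical glasses [17]. The closest in method is that of Huang and Sellke [18], who proved that Langevin dynamics in spherical spin glasses does not find strictly stable optima in bounded time. From that work, and from the overlap gap method [19], we borrow the strategy of perturbing the randomness continuously and exhibiting a gap that cannot be crossed. Here the dynamics need not have an energy, and the gap is in the size of the memory term.

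Several questions are left open. For $\eta<1$ we have excluded aging in the sense of unbounded slowing. We have not excluded a slowly aging component on top of the sustained motion, and we have not proved stationarity or a positive Lyapunov exponent. For $\eta=1$ we do not determine whether the state eventually decorrelates from its past. Finite networks at times growing with $N$ are also outside our scope.

Finally, for $\tanh$ with $\eta g\ge1$ only the upper bounds of Sec. III B are established. Assumption (H2) entered at one point, in Lemma 6, where it keeps the self-coupling $\kappa$ below one. Above that value the feedback through the network makes single neurons bistable. Whether such bistability can freeze a partially symmetric $\tanh$ network is the natural next question.

## Appendix A: Derivation of the mean-field limit

We use the Master Theorem of Yang [20, Theorem 2.10]. It applies to finitely many vectors generated from a Gaussian initial vector by polynomially bounded coordinatewise maps and by multiplication with $G$ or $G^T$. It states that empirical averages of polynomially bounded functions of the coordinates converge almost surely to expectations computed by the following rule. A product $Gy$ is represented by

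$$\xi_y+\sum_{y'}y'\;\mathbb E\,[\partial y/\partial\xi'_{y'}],$$

where the sum runs over earlier products $G^Ty'$. A product $G^Ty$ is represented in the same way, with $\xi$ and $\xi'$ exchanged. The families $\xi$ and $\xi'$ are centered Gaussian with covariance $\mathbb E[yy']$. They are independent of each other and of the initial vector.

*Discrete time.* Let $\phi_h$ be the convolution of $\phi$ with a smooth even probability density supported in $[-h,h]$, where $h<1$. Consider the Euler scheme for (1) with step $h$ and transfer function $\phi_h$. Almost surely the operator norm of $J$ is at most $3$ for large $N$. By Gronwall's lemma, on bounded time intervals the scheme approximates positions and velocities to within $O(h)$ in root mean square, uniformly in $N$.

Apply the theorem to the scheme and set $\psi_k=\xi_{r_k}\cos\theta+\xi'_{r_k}\sin\theta$. The two reaction terms add up with coefficient $2\sin\theta\cos\theta=\eta$, so

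$$x_{k+1}=(1-h)x_k+hg\Big[\psi_k+\eta h\sum_{l<k}\Gamma_{kl}r_l\Big],\qquad\mathbb E\psi_k\psi_l=\mathbb E r_kr_l,\qquad h\Gamma_{kl}=\mathbb E\frac{\partial r_k}{\partial\psi_l}.$$

Differentiating gives $\Gamma_{kl}=g\,\mathbb E[D_kR_{kl}]$, where $R_{l+1,l}=1$ and

$$R_{k+1,l}=(1-h)R_{kl}+\eta gh^2\sum_{l<j<k}\Gamma_{kj}D_jR_{jl}.$$

All terms are nonnegative and increase with $D$. For $D\equiv1$ the recursion is solved by $R_{l+1+n,l}=\int(1-h+hg\sqrt\eta\,z)^n\sigma(dz)$, where $\sigma$ is the semicircle law on $[-2,2]$. Hence $0\le R_{kl}\le e^{2gh(k-l)}$. The same formula, with an exponential in place of the power, solves (5) for $D\equiv1$.

The inequality $\mathbb E r_kr_l\ge0$ is clear for nonnegative $\phi$. For odd $\phi$ the rates are centered and nondecreasing in $(x_0,\psi)$, and it follows by induction from Pitt's theorem.

*Continuous time.* The bound on the speed at finite $N$ gives $\|\psi_k-\psi_l\|\le Kh|k-l|$, so the interpolated Gaussian inputs are tight. Along a subsequence $h\to0$, we may therefore assume that they converge almost surely, locally uniformly. We may also assume that the kernels $\Gamma^h$ converge weak-$*$ on bounded sets to some $\Gamma\ge0$.

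The paths $x^h$ are equicontinuous. Every limit solves the integrated form of (3), whose solution is unique, so $x^h\to x$. As in Sec. III A, $x(t)$ has no atoms, so $D^h(t)\to D(t)$ almost surely for each $t$.

For fixed $s$, the functions $R^h(\cdot,s)$ are equicontinuous. Every limit solves the integrated linear equation in (5), whose solution is again unique. Hence $\Gamma^h(t,s)\to g\,\mathbb E[D(t)R(t,s)]$ pointwise, which identifies $\Gamma$.

Positions and velocities now converge in $L^2$. The identity (4) and the inequalities for $C$ and $R$ pass to the limit. Together with the Euler estimate, this proves Proposition 2. ∎

## Appendix B: Lower bound on the activity

Let $F_0(t,s)=e^{-(t-s)}$ and $F_{n+1}(t,s)=\int_s^tF_n(t,u)\Gamma(u,s)\,du$. Take $s\le u\le t$. Discarding the memory of $[s,u]$ in (5) gives

$$R(t,s)\ge R(t,u)R(u,s)\ge R(t,u)\,e^{-(u-s)}.$$

Hence $F_n(t,s)\ge F_n(t,u)\,e^{-(u-s)}$. Applying (8) $n$ times and then using $C\ge0$, we obtain

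$$A(t)\ge\Big\|\int_0^tF_n(t,s)\,r(s)\,ds\Big\|\ge F_n(t,u)\,A(u).\tag{B1}$$

Integrating (3), and using (B1) with $n=0$, also gives

$$\|x(u)\|\le Ke^{-u}+2gA(u)\le Ke^{-u}+2g\,e^{t-u}A(t).\tag{B2}$$

Since $C\ge0$ is Lipschitz and $C(0,0)>0$, we have $A(1)\ge c$. By (B1), $A$ is bounded below on any bounded interval $[1,t_1]$. It remains to treat large $t$.

For nonnegative $\phi$ we have $A(t)\ge e^{-1}\int_{t-1}^t(\phi(0)-\|x(u)\|)\,du$. With (B2) this gives $A(t)\ge c$.

For odd $\phi$, consider first $D\equiv1$. The total mass $z\in(0,\infty]$ of the kernel $\Gamma$ then solves $z=g(1+\eta z^2)$. If $z\le1$, then $g=z/(1+\eta z^2)\le1/(1+\eta)$, contrary to (H1). So the mass on some finite range of lags $[0,\ell]$ exceeds one, and the integral of $F_n$ over the lags $[0,n\ell+1]$ grows exponentially in $n$. There are thus $n$ and $\tau_0>0$ such that $F_n>2$ at lag $\tau_0$. This choice works in a neighborhood of $(g,\eta)$, and finitely many neighborhoods cover $\mathcal P$.

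Return to the actual process. If $t$ is large and $A(t)$ is small, (B2) shows that $\mathbb E(1-D)$ is small on $[t-\tau_0,t]$. Then $F_n(t,t-\tau_0)\ge1$, and (B1) gives $A(t)\ge A(t-\tau_0)$. Hence $A(t)\ge\min\{c,A(t-\tau_0)\}$ for all large $t$, which proves the first claim of Lemma 3.

For the second claim, let $Z=A(t)^{-1}\int_0^te^{-(t-s)}\psi(s)\,ds$, a standard Gaussian variable. Write $\psi(s)=k(s)Z+\psi^\perp(s)$, with $\psi^\perp$ independent of $Z$. Since $C\ge0$, we have $k\ge0$. At fixed $x(0)$ and $\psi^\perp$, the rates are therefore nondecreasing in $Z$, and by (3) the activation $x(t)$ has slope at least $gA(t)$ in $Z$. So $x(t)$ has a density bounded by $K$.

Because $\phi'$ has bounded variation, its oscillation on $[x(t)-\zeta,x(t)+\zeta]$ then has mean at most $K\zeta$. Also $\mathbb P(\rho>\zeta)\le s^2/\zeta^2$. Taking $\zeta=s^{2/3}$ gives the bound on the mean. The bound on the norm follows because the oscillation is at most one. ∎

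## Appendix C: Response at constant slope

For $0<\beta\le g$, consider on $[0,\kappa_1]$ the convex function

$$F_\beta(k)=\eta\beta^2\,\mathbb E\frac d{1-kd}-k,$$

which satisfies $F_\beta(0)\ge0$. It has a zero for all $\beta$ up to a largest value $\beta_*\in[c,g]$. Let $\kappa(\beta)$ be its smallest zero, and set $\kappa=\kappa(\beta_*)$ and $\lambda=g/\beta_*-1$.

Property 1 of Lemma 5 is the equation $F_{\beta_*}(\kappa)=0$. At the smallest zero, $F_{\beta_*}'(\kappa)=\eta\,\mathbb E m_*^2-1\le0$. If this inequality is strict and $\kappa<\kappa_1$, the zero survives a small increase of $\beta$, so $\beta_*=g$. This is property 2. If $d\in\{0,1\}$, the zeros solve $k(1-k)=\eta\beta^2\,\mathbb E d$, which gives property 4.

For $\beta\le\beta_*$, let $m_\beta$ be the Laplace transform of $B^d$ at the point $g/\beta-1$. The transforms of the Picard iterates of (5) are the iterates, starting from zero, of the map

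$$m\mapsto\beta d\,(1+\eta\,m\,\mathbb E m).$$

They increase to its smallest nonnegative fixed point. Hence $m_\beta=\beta d/(1-\kappa(\beta)d)$, and in particular $m_{\beta_*}=m_*$.

Now take $\beta=g/(1+\lambda+1/\ell)$ and $k=\kappa(\beta)\le\kappa$. Taylor's formula at $\kappa$ gives

$$\frac K\ell\ge k\Big(\frac{\beta_*^2}{\beta^2}-1\Big)=F_{\beta_*}(k)\ge(1-\eta\,\mathbb E m_*^2)(\kappa-k)+\eta\beta_*^2\,\mathbb E[d^3]\,(\kappa-k)^2 .$$

Either $1-\eta\,\mathbb E m_*^2\ge1/2$, or $\eta\,\mathbb E d^2\ge c$ and therefore $\eta\,\mathbb E d^3\ge c$. In both cases $\kappa-k\le K\ell^{-1/2}$. It follows that

$$(1-e^{-1})\int_\ell^\infty e^{-\lambda\tau}B^d(\tau)\,d\tau\le m_*-m_\beta\le K\ell^{-1/2},$$

which is property 3. ∎
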